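# The Price of a Label: A Sharp Width for Spurious Minima under a Random Readout

Claude

*Autonomous unpublished manuscript*

## 1 Overview

We determine how wide a network with a frozen random readout must be for its loss to have no spurious minima. The model comes from Edmonds's *The Gradient Independence Approach to GD Convergence* (v3, October 2026), called "the notes" below. It predicts $f_3(Wx_d)$ on $D$ samples, where $f_3$ is a unit-variance Gaussian process and only $W\in\mathbb R^{M'\times M}$ is trained.

The notes seek convergence through a floor on the smallest eigenvalue of the tangent kernel $\mathbf R$. That floor fails at every critical point of positive loss. We ask: **where the floor fails, is the optimiser trapped, or only at a saddle?**

The answer depends on the size of the labels. A sample with label $y$ uses up $1+y^2/4$ parameters. For isotropic data, spurious minima disappear at

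$$\boxed{MM'=D+\tfrac14\sum_d y_d^2}$$

For $\pm1$ labels this is $MM'=\frac54D$. For general data the critical value of $M'$ is

$$\Lambda=\max_{\emptyset\ne S\subseteq[D]}\ \frac{\sum_{d\in S}(1+y_d^2/4)}{\dim\operatorname{span}\{x_d:d\in S\}} .$$

| Statement | Status | Width |
|---|---|---|
| Every point of positive loss has negative curvature | PROVED (§5) | $M'\ge(1+\varepsilon)\Lambda$ |
| Hessian descent and perturbed GD fit the labels in polynomial time | PROVED (§6) | $M'\ge(1+\varepsilon)\Lambda$ |
| Traps exist | PROVED (§7) | $M'\le(1-\varepsilon)\Lambda$, with $M'\asymp\Lambda$ |

**Where the $1/4$ comes from (heuristic).** Take $M=1$ and let $e$ be the residual vector. The directions that fix all predictions to first order form a space of dimension $M'-D$. On it, half the Hessian is a Wigner matrix with lower edge $-2\|e\|\sqrt{M'-D}$, shifted by $-e^Ty-\|e\|^2$. The shift can win exactly when $\|y\|^2>4(M'-D)$.

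**Scope.** We work where the pre-activations are separated, as in Proposition 26 of the notes. The positive results need $M'\gtrsim M\log D$, which allows $M$ up to order $\sqrt{D/\log D}$. They cover pre-activations of any polynomial size, far outside the lazy regime. Neither a spectral floor nor realizability is assumed.

## 2 Setup and Notation

Write $n=M'$ and $f=f_3$.

- $f$ is the centred Gaussian process on $\mathbb R^n$ with covariance $e^{-\|z-z'\|^2/2}$. Any other correlation length can be absorbed into $W$.
- The inputs $x_d=r_d\hat x_d$ are distinct and span $\mathbb R^M$, with $\|\hat x_d\|=1$ and $r_d\ge1$. The notes use *unit data*, $r_d=1$. Put $P_d=\hat x_d\hat x_d^T$.
- $\chi=\max\{n,\ \max_d r_d,\ \max_{d\neq d'}\|x_d-x_{d'}\|^{-1}\}$ measures size and conditioning.
- $z_d=Wx_d$, $\ e_d=f(z_d)-y_d$, $\ \mathcal E=\sum_de_d^2$.
- $g_d=\nabla f(z_d)$ and $A_d=\nabla^2f(z_d)+f(z_d)I$. The triple $(f(z_d),g_d,A_d)$ is the *jet* at $z_d$.
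- $\Omega(B)$ is the set of $W$ with all $\|z_d\|\le B$ and all $\|z_d-z_{d'}\|\ge5\sqrt{\log n}$ for $d\ne d'$.
- A *trap* is a connected component of a set $\{\mathcal E<b\}$ on which $\inf\mathcal E>0$. Gradient flow cannot leave a trap.
- A point is *deep* in $\Omega(B)$ if the Frobenius ball of radius $8\chi^{16}$ around it lies in $\Omega(B)$.

Eigenvalues are listed in increasing order, and $o(1)$ refers to $n\to\infty$. Labels are deterministic unless stated otherwise.

Identify $\mathbb R^{n\times M}$ with $\mathbb R^M\otimes\mathbb R^n$. Let $J$ have rows $(\hat x_d\otimes g_d)^T/\sqrt n$, so that $\mathbf R=nJJ^T$ for unit data. For $u\in\mathbb R^D$ define

$$N(u)=\frac1n\sum_du_d\,P_d\otimes(A_d-y_dI),\qquad \mathcal K(u)=\begin{pmatrix}N(u)&J^T\\J&0\end{pmatrix},\qquad \|u\|_*=\Big\|\frac1n\sum_du_d^2P_d\Big\|^{1/2}.$$

The last expression is a norm, with $|u_d|\le\sqrt n\|u\|_*$ and $\|u\|\le\sqrt{Mn}\|u\|_*$. Differentiating the loss twice gives

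$$\tfrac12\nabla^2\mathcal E=nJ^T\operatorname{diag}(r_d^2)J+nN\big((r_d^2e_d)_d\big)-\sum_dr_d^2e_d^2\,P_d\otimes I. \tag{1}$$

## 3 The Load of a Data Set

**Definition 1 (Load).** Put $c_d=1+y_d^2/4$. The *load* of $S\subseteq[D]$ is $L_S=\sum_{d\in S}c_dP_d$, and $L=L_{[D]}$.

Taking traces shows $\Lambda\le\|L\|$. The substitution $x_d\mapsto Tx_d$, $W\mapsto WT^{-1}$ preserves the loss, the pre-activations and $\Lambda$, but changes $L$. The following lemma is the radial isotropy argument of Barthe (1998) and Forster (2002).

**Lemma 2 (Balanced Coordinates).** *For every $\zeta>0$, some invertible $T$ makes $\|L\|\le(1+\zeta)\Lambda$. In these coordinates, if $S$ attains $\Lambda$, then $L_S\succeq(1-M\zeta)\Lambda$ on the span of its inputs.*

*Proof.* The vector $(c_d/\Lambda)_d$ satisfies every rank inequality of the data matroid. By Jack Edmonds's matroid polytope theorem, it is dominated by a convex combination $q$ of indicators of bases. By Cauchy–Binet, the function
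$$\Phi(s)=\log\det\sum_de^{s_d}x_dx_d^T-q^Ts$$
is bounded below, so it has points of arbitrarily small gradient.

At such a point take $T=(\sum_de^{s_d}x_dx_d^T)^{-1/2}$. The numbers $\ell_d=e^{s_d}\|Tx_d\|^2=q_d+\partial_d\Phi$ are at least $c_d/((1+\zeta)\Lambda)$, and the new projections satisfy $\sum_d\ell_dP_d=I$. This proves the first claim. Rescaling $T$ restores $r_d\ge1$.

On its span, $L_S$ has mean eigenvalue $\Lambda$ and no eigenvalue above $(1+\zeta)\Lambda$. This proves the second claim. ∎

## 4 Gaussian Tools

### 4.1 Jets at separated points

Differentiating the covariance shows that the three parts of a jet are independent. They are a standard normal, a standard normal vector, and a GOE matrix with off-diagonal variance 1. Write $\mathbb P_0,\mathbb E_0$ for the law under which different jets are also independent.

**Lemma 3 (Near Independence and Smoothness).** *For an absolute constant $C$ and large $n$:*

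*(a) If $F$ is a function of the jets at no more than $n^2$ fixed points, with separation $\Delta\ge5\sqrt{\log n}$, then*
$$|\mathbb EF-\mathbb E_0F|\le Cn^4e^{-\Delta^2/4}(\mathbb E_0F^2)^{1/2}.$$

*(b) Let $B\ge2$. With probability at least $1-e^{-n}$, $f$ and its first three derivative tensors have Euclidean norm at most $Cn^2\sqrt{\log B}$ throughout $\|z\|\le B$.*

*Proof.* (a) There are at most $n^4$ standardised jet coordinates. Their covariance is $I+E$, where each entry of $E$ is $O(e^{-\Delta^2/4})$. The chi-squared divergence from $\mathbb P_0$ is $\det(I-E^2)^{-1/2}-1$, which is at most $\|E\|_F^2$ when $\|E\|_F\le\frac12$. Apply Cauchy–Schwarz.

(b) Each of the $O(n^3)$ partial derivatives has bounded variance and canonical distance $O(\|z-z'\|)$. Dudley's bound and the Borell–TIS inequality bound them all by $C\sqrt{n\log B}$ with the stated probability. ∎

### 4.2 Comparison with the free model

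Let $\mathcal X=X_0+\sum_i\xi_iX_i$ be a symmetric matrix of size $p$, with independent standard normals $\xi_i$. Its *free model* is $\mathcal X_{\rm free}=X_0\otimes1+\sum_iX_i\otimes s_i$, with free semicircular $s_i$. Put
$$\mathcal S(Y)=\sum_iX_iYX_i,\qquad\sigma^2=\|\mathcal S(I)\|,\qquad v^2=\sup_{\|Y\|_F=1}\operatorname{Var}\operatorname{tr}(Y\mathcal X).$$
The map $\xi\mapsto\mathcal X$ is $v$-Lipschitz in Frobenius norm. We use two results of Bandeira, Boedihardjo and van Handel (arXiv:2108.06312; Theorem 2.1, Lemma 2.5 and Theorem 2.8).

- **(F1)** With probability at least $1-e^{-t^2}$, the spectrum of $\mathcal X$ lies within $C(\sqrt{v\sigma}\log^{3/4}p+vt)$ of that of $\mathcal X_{\rm free}$. Also $\|\mathcal X_{\rm free}\|\le\|X_0\|+2\sigma$.
- **(F2)** For $\tau>0$, the matrix $\mathcal G=\mathbb E(\mathcal X-i\tau)^{-1}$ is within $v^2\sigma^2\tau^{-5}$ of its free counterpart in operator norm.

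Call $\mathcal X$ *regular* if $p\le n^2$, $\|X_0\|+\sigma=O(1)$ and $v=O(n^{-1/2})$. The free counterpart of $\mathcal G$ solves the following Dyson equation exactly (Haagerup–Thorbjørnsen, Ann. Math. 2005). Hence, for regular $\mathcal X$ and fixed $\tau$,

$$\big(X_0-i\tau-\mathcal S(\mathcal G)\big)\mathcal G=I+o(1). \tag{2}$$

The next lemma is a variant of Lehner's (1999) variational bound on a free spectral edge.

**Lemma 4 (Lower Edge).** *Let $N$ and $J$ be independent Gaussian matrices, with $N$ symmetric and $J$ centred, such that $\left(\begin{smallmatrix}N&J^T\\J&0\end{smallmatrix}\right)$ is regular. Fix $a,t,\kappa,\zeta>0$ with $\mathbb EJJ^T\preceq aI$. With probability $1-o(1)$ we have $N+\kappa J^TJ\succeq\mu-\zeta$, where*
$$\mu=\lambda_{\min}\Big(\mathbb EN-t\,\mathbb E(N-\mathbb EN)^2+\frac{\mathbb EJ^TJ}{\kappa^{-1}+ta}\Big)-\frac1t .$$

*Proof.* Realise $s_i=\ell_i+\ell_i^*$ by creation operators on the full Fock space, so that $\ell_i^*\ell_j=\delta_{ij}$ and $\sum\ell_i\ell_i^*\preceq1$. Let $N_i$ and $J_j$ be the coefficient matrices, on disjoint index sets. For a unit vector $\psi$ put $\psi_i=\ell_i^*\psi$. Then

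$$\langle\psi,(N_{\rm free}-\mathbb EN)\psi\rangle=2\operatorname{Re}\sum_i\langle N_i\psi,\psi_i\rangle\ge-t\sum_i\|N_i\psi\|^2-\frac1t\sum_i\|\psi_i\|^2 .$$

Next, $J_{\rm free}\psi=\sum_j\ell_jJ_j\psi+\sum_jJ_j\psi_j$. The first sum has squared norm $\sum_j\|J_j\psi\|^2$, and the second has squared norm at most $a\sum_j\|\psi_j\|^2$. The triangle and Cauchy–Schwarz inequalities give

$$\kappa\|J_{\rm free}\psi\|^2\ge\frac{\sum_j\|J_j\psi\|^2}{\kappa^{-1}+ta}-\frac1t\sum_j\|\psi_j\|^2 .$$

Adding the two bounds gives $N_{\rm free}+\kappa J_{\rm free}^*J_{\rm free}\succeq\mu$.

By Schur complements, the free model of $\left(\begin{smallmatrix}N-\lambda&J^T\\J&-1/\kappa\end{smallmatrix}\right)$ has an inverse of norm $O(1)$ for every $\lambda\le\mu-\zeta$. Apply (F1) on a finite grid of values of $\lambda$. With probability $1-o(1)$, we have $\|N\|\le C$ and the matrix itself is invertible for all $\lambda\in[-C,\mu-\zeta]$. No such $\lambda$ is then an eigenvalue of $N+\kappa J^TJ$. ∎

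We also record the moments of the matrices of §2. Suppose the $A_d$ are independent GOE matrices, independent of centred Gaussian gradients with $\mathbb Eg_dg_{d'}^T=\Theta_{dd'}I$ and $0\preceq\Theta\preceq I$. The law $\mathbb P_0$ has $\Theta=I$. For $N=N(u)$,

$$\begin{aligned}\mathbb EN&=-\frac1n\sum_du_dy_dP_d\otimes I,&\mathbb E(N-\mathbb EN)^2&=\frac{n+1}{n^2}\sum_du_d^2P_d\otimes I,\\ \mathbb EJ^TJ&=\frac1n\sum_d\Theta_{dd}P_d\otimes I,&\mathbb EJJ^T&=\Theta\odot(\hat x_d^T\hat x_{d'})_{d,d'}\preceq I.\end{aligned} \tag{3}$$

Moreover,
$$\operatorname{Var}\operatorname{tr}(YN)\le\frac2{n^2}\sum_du_d^2\|Y(\hat x_d\otimes I)\|_F^2\le\frac2n\|u\|_*^2\|Y\|_F^2,\qquad\operatorname{Var}\operatorname{tr}(YJ)\le\frac1n\|Y\|_F^2.$$
So $\mathcal K(u)$ is regular when $\|u\|_*$ and $\|L\|/n$ are bounded and $Mn+D\le n^2$.

## 5 Proved: Above the Critical Width There Are No Spurious Minima

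### 5.1 One weight matrix and one residual

**Proposition 5 (Quadratic Tail).** *For each $\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. If $n$ is large, $M\le n/2$, $\|L\|\le(1-\varepsilon)n$ and $\|u\|_*=1$, then*
$$\mathbb P_0\big(\lambda_{D+1}(\mathcal K(u))>-c_0\big)\le e^{-c_0n^2}.$$

*Proof.* **Step 1: typical bounds.** We have $D\le\operatorname{tr}L\le Mn$. By (3), $\|\mathbb EN\|\le\|u\|_*\|y\|_*\le2$ and $\sigma^2\le3$. Use (F1), and apply Lemma 4 to the pair $(0,J^T)$ with $a=1-\varepsilon$, $\kappa=1$, $t=2/\varepsilon$. With probability $1-o(1)$,

$$\|N\|,\|J\|\le6,\qquad JJ^T\succeq\varepsilon^2/5. \tag{4}$$

**Step 2: many negative directions.** Put $\eta=\varepsilon/10$ and choose $\kappa$ with $\sqrt{30/\kappa}\le\varepsilon\eta/48$. Let $Q=N+\kappa J^TJ$ and $m=\lceil\tau^2n\rceil$, where $\tau>0$ is a small constant. We claim that

$$\mathbb P_0\big(\lambda_m(Q)\le-\eta/2\big)\ge3/4. \tag{5}$$

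Suppose not. In this step, constants in $O(\cdot)$ depend only on $\varepsilon$, and $n$ is large in terms of $\tau$. Let
$$\mathcal X=\begin{pmatrix}N+\eta&J^T\\J&-1/\kappa\end{pmatrix}.$$
The law of the jets is invariant under a common orthogonal map of $\mathbb R^n$ and under separate sign changes of the $g_d$. Therefore
$$\mathbb E_0(\mathcal X-i\tau)^{-1}=(\Gamma\otimes I)\oplus\operatorname{diag}(\beta_d)$$
for a complex symmetric $M\times M$ matrix $\Gamma$. With $\tilde\gamma_d=\hat x_d^T\Gamma\hat x_d$, equation (2) reads

$$\begin{gathered}\Big(\eta-i\tau-\frac1n\sum_d\big[u_dy_d+\tfrac{n+1}nu_d^2\tilde\gamma_d+\beta_d\big]P_d\Big)\Gamma=I+o(1),\\ -(\kappa^{-1}+i\tau+\tilde\gamma_d)\beta_d=1+o(1).\end{gathered} \tag{6}$$

We first show that $\Gamma$ is nearly real and positive semidefinite. Fix a real unit vector $w$ and let $\Pi=(ww^T\otimes I)\oplus0$. The variable $n^{-1}\operatorname{tr}\Pi(\mathcal X-i\tau)^{-1}$ is $v\tau^{-2}$-Lipschitz, so it is within $\tau$ of its mean $w^T\Gamma w$ with probability $1-o(1)$. Since (5) fails, there is an outcome on which this holds together with (4) and $\lambda_m(Q)>-\eta/2$.

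On that outcome, choose a symmetric $E$ of rank at most $\tau^2n$ with $Q+E\succeq-\eta/2$, and let $\mathcal X'=\mathcal X+(E\oplus0)$. By Schur complements, $\|\mathcal X'^{-1}\|=O(1)$, and the upper left block of $\mathcal X'^{-1}$ is $(Q+E+\eta)^{-1}$.

Replacing $\mathcal X$ by $\mathcal X'$ changes the resolvent by a matrix of rank at most $\tau^2n$ and norm at most $2/\tau$. It therefore changes our variable by at most $2\tau$. Dropping $i\tau$ then changes it by $O(\tau)$. So $w^T\Gamma w$ is within $O(\tau)$ of $[0,2/\eta]$.

This holds for every $w$. Hence $\Gamma=\Gamma_0+O(\tau)$ in operator norm, for a real matrix $0\preceq\Gamma_0\preceq2/\eta$. Put $\gamma_d=\hat x_d^T\Gamma_0\hat x_d$ and
$$\Psi=\eta I+\frac1n\sum_d\Big[-u_dy_d-u_d^2\gamma_d+\frac1{\kappa^{-1}+\gamma_d}\Big]P_d .$$
Both $\frac1n\sum P_d$ and $\frac1n\sum u_d^2P_d$ have norm at most 1. So (6) gives $\|\Psi\Gamma_0-I\|=O(\tau)\le\varepsilon/2$ for small $\tau$. In particular $\Gamma_0\succ0$. Also $\Psi\succ0$, because $\Gamma_0^{1/2}\Psi\Gamma_0^{1/2}$ has the same eigenvalues as $\Psi\Gamma_0$.

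Let $\gamma_*=\lambda_{\min}(\Gamma_0)$. Completing the square produces the price of a label:

$$-u_dy_d-u_d^2\gamma_d+\frac1{\kappa^{-1}+\gamma_d}\ \le\ \frac{y_d^2/4+1}{\gamma_d}\ \le\ \frac{c_d}{\gamma_*}. \tag{7}$$

Thus $\Psi\preceq\eta+(1-\varepsilon)/\gamma_*$. Testing $\Psi\Gamma_0$ on a bottom eigenvector of $\Gamma_0$ gives $1-\varepsilon/2\le\eta\gamma_*+1-\varepsilon$, so $\gamma_*\ge5$.

Now test $\Psi$ on a top unit eigenvector of $\frac1n\sum u_d^2P_d$. The result is at most $\eta+2-5+\frac15<0$. This contradicts $\Psi\succ0$ and proves (5).

**Step 3: the bordered matrix.** Suppose (4) and the event in (5) hold. Each unit vector $\xi$ in the span of the bottom $m$ eigenvectors of $Q$ has $\xi^TN\xi\le-\eta/2$ and $\|J\xi\|^2\le6/\kappa$. It is therefore within $\eta/48$ of $\ker J$. Projecting gives an $m$-dimensional space $\mathcal V\subseteq\ker J$ on which $N\preceq-\eta/4$.

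Let $\theta=\eta/300$. For $\xi\in\mathcal V$ and $a\in\mathbb R^D$, the quadratic form of $\mathcal K$ at $(\xi-\theta J^Ta,\,a)$ is at most
$$-\tfrac\eta4\|\xi\|^2+12\theta\|\xi\|\|J^Ta\|+(6\theta^2-2\theta)\|J^Ta\|^2\le-\tfrac\eta8\|\xi\|^2-\theta\|J^Ta\|^2 .$$
These vectors form a space of dimension $D+m$. By (4), we get $\lambda_{D+m}(\mathcal K)\le-c_1$ with probability above $\frac12$, for some $c_1(\varepsilon)>0$.

**Step 4: concentration.** Let $F$ be the average of $\lambda_{D+1}(\mathcal K),\dots,\lambda_{D+m}(\mathcal K)$. Its median is at most $-c_1$. By the Hoffman–Wielandt inequality, its Lipschitz constant is at most $v/\sqrt m\le\sqrt2/(\tau n)$. Gaussian concentration gives $\mathbb P_0(F>-c_1/2)\le e^{-c_1^2\tau^2n^2/16}$. Finally, $\lambda_{D+1}\le F$. ∎

### 5.2 All weight matrices at once

**Theorem 6 (No Spurious Minima).** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that, if $n\ge1/c$, $B\ge2$ and $M\log(nB)\le cn$, each of the following holds with probability at least $1-2e^{-n}$.*

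*(a) If $\Lambda\le(1-\varepsilon)n$, then $\nabla^2\mathcal E$ has a negative eigenvalue at every $W\in\Omega(B)$ with $\mathcal E(W)>0$.*

*(b) Simultaneously for all labels with $\|L\|\le(1-\varepsilon)n$ and all $W\in\Omega(B)$, there is $V$ with $\|V\|_F=1$ such that*
$$g_d^TVx_d=0\ \text{ for all }d,\qquad\nabla^2\mathcal E[V,V]\le-2\sqrt{\mathcal E}. \tag{8}$$

*Proof.* (b) Take three internal nets of mesh $n^{-6}$: of $\Omega(B)$ in the norm $\max_d\|Wx_d\|$, of the unit sphere of $\|\cdot\|_*$ in that norm, and of the admissible labels in the maximum norm. Since $D\le Mn$, there are at most $(3Bn^7)^{3Mn}$ triples.

By Proposition 5 and Lemma 3(a), each triple violates $\lambda_{D+1}(\mathcal K)\le-c_0$ with probability at most $2e^{-c_0n^2/2}$. For small $c$, the union of these events has probability at most $e^{-n}$.

Lemma 3(b) bounds $f$ and three derivatives by $n^3$. Moving to a nearest net point then changes $\mathcal K$ by $O(n^{-3/2})$. So $\lambda_{D+1}(\mathcal K)\le-c_0/2$ for all triples, whether or not they are in the nets.

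The span of the bottom $D+1$ eigenvectors contains a nonzero $(V,a)$ satisfying the $D$ equations $JV=0$. For this vector,
$$V^TN(u)V\le-\tfrac{c_0}2(\|V\|^2+\|a\|^2).$$
In particular $V\ne0$, and we may normalise it.

If $e\ne0$, take $u$ to be a positive multiple of $(r_d^2e_d)_d$. Then (1) gives
$$\tfrac12\nabla^2\mathcal E[V,V]\le-\tfrac{c_0}2n\,\|(r_d^2e_d)_d\|_*\le-\tfrac{c_0}2\sqrt{n\mathcal E/M}\le-\sqrt{\mathcal E}$$
for small $c$. If $e=0$, any unit $V\in\ker J$ works.

(a) Use Lemma 2 to arrange $\|L\|\le(1-\varepsilon/2)n$, and apply (b). ∎

In (b) the labels may depend on $f_3$, so teacher-generated labels are covered whenever they satisfy the load bound. Both parts apply at points where $\mathbf R$ is singular.

### 5.3 The finite RFF readout

**Proposition 7 (Finitely Many Features).** *Theorem 6 also holds, with probability at least $1-3e^{-n}$, for*
$$f(z)=\sqrt{2/F}\sum_{j=1}^F\beta_j\cos(\omega_j^Tz+\phi_j),\qquad n^{30}\le F\le e^n,$$
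*with independent standard Gaussian $\beta_j,\omega_j$ and uniform phases $\phi_j$.*

*Proof.* Given the frequencies and phases, $f$ is Gaussian. Condition on all $\|\omega_j\|\le n$. This costs $e^{-\Omega(n^2)}$, both in probability and in the means below.

Each covariance between partial derivatives of order at most four is an average of $F$ independent terms. These terms are bounded by $2n^8$ and are $O(n^9)$-Lipschitz in the two locations. Apply Hoeffding's inequality on an $n^{-15}$-net of pairs of locations, which has size $e^{O(n^2)}$. Except with probability $e^{-\Omega(n^2)}$, all these covariances are within $n^{-5}$ of those of the Gaussian process throughout $\|z\|\le B$.

The proof of Lemma 3 now gives part (b), and gives part (a) with prefactor $o(1)$. Theorem 6 used nothing else about $f$. ∎

## 6 Proved: Negative Curvature Implies Convergence

**Theorem 8 (Convergence).** *Assume $\|L\|\le(1-\varepsilon)n$, and work on the event constructed in the proof of Theorem 6(b), for either readout. Put $H=\chi^8$. Suppose the Frobenius ball of radius $b\ge8H^2$ around $W_0$ lies in $\Omega(B)$.*

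*(a) Let $W_{t+1}=W_t+H^{-3/2}\mathcal E_t^{1/4}V_t$, with $V_t$ as in (8). These iterates converge, and $\mathcal E_t\le(1-\frac1{2H^3})^t\mathcal E_0$. No trap contains a deep point of $\Omega(B)$.*

*(b) Let $\delta\in(0,1)$ and $b\ge(\chi/\delta)^C$, for an absolute constant $C$. Perturbed GD, with suitable step size and Gaussian noise, reaches $\mathcal E\le\delta$ within $(\chi/\delta)^C$ steps with probability at least $1-2/n$.*

*(c) Fix a positive step size at most $\chi^{-C}$. For almost every starting point, plain GD either leaves the ball of radius $b-2$ around $W_0$ or converges to zero loss.*

*Proof.* On the ball, $H$ bounds $\|e\|$ and the first three derivatives of $W\mapsto e$.

(a) By (8), $e(W+sV)=e+\frac{s^2}2q+\varrho$, where $e^Tq\le-\|e\|$, $\|q\|\le H$ and $\|\varrho\|\le Hs^3/6$. For $0\le s\le(\|e\|/H^3)^{1/2}$ we have $Hs\le1$, and therefore
$$\mathcal E(W+sV)\le\mathcal E-s^2\|e\|+\tfrac13Hs^3\|e\|+H^2s^4\le\mathcal E-\tfrac12s^2\|e\|.$$
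This gives the rate. The step lengths sum to at most $H^{-1}\sum_t(1-\frac1{2H^3})^{t/4}\le8H^2$, so by induction the path stays in the ball. Along the polygonal path the loss never exceeds $\mathcal E_0$ and tends to zero. Hence $W_0$ is in no trap.

(b) We use the theorem of Jin, Netrapalli, Ge, Kakade and Jordan (arXiv:1902.04811, §4.1). For a nonnegative function $F$ with $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian, perturbed GD visits a point with $\nabla^2F\succeq-\sqrt{\rho\epsilon'}$ within $\tilde O(\ell F(W_0)/\epsilon'^2)$ steps. The step size is $\tilde\Theta(1/\ell)$, the noise has size $\tilde\Theta(\epsilon')$, and the failure probability enters only through logarithms.

Take $F$ to be $\mathcal E$ times a smooth radial cutoff that is 1 up to radius $b-1$ and 0 beyond radius $b$. Then $\ell,\rho=O(H^2)$. Choose $\epsilon'=\delta/\rho$ and failure probability $1/n$. By Markov's inequality, the total travel is $(\chi/\delta)^{O(1)}$ with probability at least $1-1/n$, so the iterates stay where $F=\mathcal E$. At the visited point, (8) gives $2\sqrt{\mathcal E}\le\sqrt\delta$.

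(c) The loss is almost surely real analytic. A bounded GD sequence with step below $1/\ell$ therefore converges to a critical point (Absil–Mahony–Andrews, SIAM J. Optim. 2005). The starting points whose limit has a negative Hessian eigenvalue form a null set (Lee et al., Math. Program. 2019, applied to $F$). By (8), every other limit has zero loss. ∎

**Remark 9 (Initialization).** Suppose $\chi$ and $1/\delta$ are polynomial in $n$, and $M\log n=o(n)$. A Gaussian $W_0$ of large enough polynomial scale then meets the ball hypothesis with high probability, for a polynomial $B$. Equivalently, one can keep the usual scale and shrink the correlation length.

## 7 Proved: Below the Critical Width There Are Traps

Completing the square in (7) is tight when $u_d=-y_d/(2\gamma_d)$. This suggests looking for a point where every prediction falls short of its label by a fixed fraction.

**Theorem 10 (Traps).** *Fix $\varepsilon\in(0,1)$ and $K\ge2$. Assume $M\le\varepsilon n/(8K)$ and $\|L\|\le Kn$. Assume also that, for some nonempty $S$,*
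$$L_S\succeq(1+\varepsilon)n\quad\text{on }U=\operatorname{span}\{x_d:d\in S\}.$$
*With probability $1-o(1)$, some trap contains a deep point of $\Omega(\chi^{80K})$, and another point of that region has smaller loss than the whole trap.*

*If $S=[D]$, the trap contains a nondegenerate local minimum. For unit data, the loss on the trap is at least $c\,(1+\sum_{d\in S}y_d^2)$, where $c=c(\varepsilon,K)>0$.*

*Proof.* Note that $D\le\operatorname{tr}L\le KMn\le n^2/8$. Set
$$\theta=\frac1\kappa=\frac\varepsilon{16K},\qquad h=\chi^{-12},\qquad\delta=\chi^{-24},\qquad\omega=\chi^{-25},\qquad s=\chi^{18},\qquad\rho=\chi^{52K+46}.$$

**Step 1: the target.** Let $u_d=-y_d$ on $S$ and $u_d=0$ elsewhere. Then move one coordinate in $S$ away from zero by 1. We have $\|u\|^2\ge1+\sum_Sy_d^2$ and $u_d^2\le5c_d$. The target residuals are $\bar e_d=\theta u_d/r_d^2$.

Let $Y$ have columns $(u_d/r_d)\hat x_d$, and define
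$$\Xi=\sum_d\frac{u_d}{r_d}\,g_d\hat x_d^T,\qquad\varphi(W)=\exp\Big(-\frac{\|e-\bar e\|^2+\|\Xi\|_F^2}{2\delta^2}\Big).$$
Gaussian integration gives
$$p:=\mathbb E_0\varphi=\det(I+\delta^{-2}YY^T)^{-n/2}\prod_dq_d,\qquad q_d=\frac{\delta}{\sqrt{1+\delta^2}}\exp\Big(-\frac{(y_d+\bar e_d)^2}{2(1+\delta^2)}\Big).$$
Since $(y_d+\bar e_d)^2\le5c_d$, we have $q_d\ge\chi^{-25c_d}$. Since $\|Y\|_F^2\le\chi^2$, it follows that $p\ge\chi^{-7n^2}$, and so $p/n\ge e^{-\chi^3}$.

**Step 2: stability under the tilted law.** Consider the probability measure $\varphi\,d\mathbb P_0/p$. Under it, the $A_d$ remain independent GOE matrices, independent of the gradients. The gradients are centred Gaussian, with $\Theta=(I+\delta^{-2}Y^TY)^{-1}$ in (3). In particular $\sum_d(1-\Theta_{dd})\le M$.

For the rest of the proof, keep only the rows of $J$ in $S$, and restrict $J$ and $N(u)$ to $U\otimes\mathbb R^n$. Apply Lemma 4 with $a=1$ and $t=\frac12$. Using (3) and the identity $-u_dy_d-\frac12u_d^2=\frac12y_d^2-\frac12(u_d+y_d)^2$, we get
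$$\mu\ge\frac2n\lambda_{\min}(L_S|_U)-2-\frac{4K}\kappa-\frac{2M}n-o(1)\ge\frac{3\varepsilon}2-o(1).$$

Call $W$ *good* if $N(u)+\kappa J^TJ\succeq\varepsilon$ and $\varphi(W)\ge p/n$. The second condition fails with tilted probability at most $1/n$. Hence

$$\mathbb E_0[\varphi\,1_{\rm good}]=(1-o(1))\,p. \tag{9}$$

**Step 3: a good point exists.** Draw $W$ with independent $\mathcal N(0,\rho^2)$ entries. Call it *spread* if $\|W\|_F\le\rho n$ and its pre-activations are $s$-separated. This has probability $1-o(1)$, and spread points are deep in $\Omega(\chi^{80K})$. Define the random variable
$$Z(f)=\mathbb E_W[\varphi(W)\,1_{\rm good}\,1_{\rm spread}].$$
By (9) and Lemma 3(a), $\mathbb EZ=(1-o(1))p$.

For the second moment, fix spread $W$ and $W'$. Let $\mathcal C$ be the set of $d$ for which $W'x_d$ lies within $s$ of some $Wx_j$. For each $d\notin\mathcal C$, set to zero all covariances between the jet at $W'x_d$ and the other jets. The modified covariance is still positive semidefinite.

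The second derivatives of $\varphi(W)\varphi(W')$ in the jets are bounded by $\chi^{O(1)}$. By Gaussian interpolation, the modification changes its expectation by at most $\chi^{O(1)}e^{-s^2/4}=o(p^2)$.

Now integrate the decoupled jets first. The other jets only shift $\Xi(W')$, and a shift decreases the Gaussian integral. Use also $\det(I+\Sigma+\Sigma')\le\det(I+\Sigma)\det(I+\Sigma')$ for $\Sigma,\Sigma'\succeq0$. With $Y_{\mathcal C}$ denoting the columns in $\mathcal C$, this gives

$$\mathbb E[\varphi(W)\varphi(W')]\le(1+o(1))\,p^2\,\det(I+\delta^{-2}Y_{\mathcal C}Y_{\mathcal C}^T)^{n/2}\prod_{d\in\mathcal C}q_d^{-1}. \tag{10}$$

If $\mathcal C\ne\emptyset$, choose a maximal sequence $d_1,\dots,d_k$ in $\mathcal C$ in which each $\hat x_{d_i}$ is at distance at least $\omega$ from the span of its predecessors. Every $\hat x_d$ with $d\in\mathcal C$ is then within $\omega$ of one $k$-dimensional space. This has two consequences:

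- $\sum_{d\in\mathcal C}c_d\le k\|L\|+\omega^2\operatorname{tr}L\le Knk+1$.
- The top $k$ eigenvalues of $\delta^{-2}Y_{\mathcal C}Y_{\mathcal C}^T$ are at most $\chi^{50}$, and the others sum to at most 1.

So the determinant and product in (10) together are at most $\chi^{52Knk}$.

Given $W$ and the images $W'x_{d_1},\dots,W'x_{d_{i-1}}$, the vector $W'x_{d_i}$ is Gaussian with covariance at least $(\rho\omega)^2I$. It lands in a given ball of radius $s$ with probability at most $(s/(\rho\omega))^n$. A union bound over sequences and ball centres shows that a given $k\ge1$ occurs with probability at most $D^{2k}\chi^{-(52K+3)nk}$. Therefore
$$\mathbb EZ^2\le(1+o(1))\,p^2\Big(1+\sum_{k\ge1}\chi^{(4-3n)k}\Big)=(1+o(1))\,p^2.$$
By Chebyshev's inequality, a good spread point $W_*$ exists with probability $1-o(1)$.

**Step 4: a good point lies in a trap.** By Lemma 3(b), we may assume that $f$ and its first three derivatives are bounded by $\chi^3$ on $\|z\|\le\chi^{80K}$. The third derivative of $\mathcal E_S=\sum_{d\in S}e_d^2$ is then at most $\chi^{12}$ near $W_*$.

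At $W_*$, the bound $\varphi\ge e^{-\chi^3}$ gives $\|e-\bar e\|,\|\Xi\|_F\le\chi^{-22}$. Since
$$\tfrac12\nabla\mathcal E_S=\theta\,\Xi+\sum_{d\in S}(e_d-\bar e_d)g_dx_d^T,$$
we have $\|\nabla\mathcal E_S\|_F\le\chi^{-16}$. By (1), on $U\otimes\mathbb R^n$,
$$\tfrac12\nabla^2\mathcal E_S\succeq n\theta\big(\kappa J^TJ+N(u)-5K\theta\big)-\chi^{-15}\succeq\tfrac12n\theta\varepsilon\succeq1 .$$

The function $\mathcal E_S$ depends only on $W\Pi_U$, where $\Pi_U$ projects onto $U$. In that variable it is 1-strongly convex on the cylinder $\|(W-W_*)\Pi_U\|_F\le h$. The samples outside $S$ contribute at most $\chi^{-44}$ to $\mathcal E(W_*)$. On the boundary of the cylinder, therefore,
$$\mathcal E\ge\mathcal E_S\ge\mathcal E_S(W_*)-h\chi^{-16}+h^2/2\ge\mathcal E(W_*)+h^2/4 .$$

Inside the cylinder, $\mathcal E\ge\mathcal E_S(W_*)-h\chi^{-16}\ge\frac12\|\bar e\|^2$, because $\|\bar e\|\ge\theta\chi^{-2}$. So the component of $\{\mathcal E<\mathcal E(W_*)+h^2/4\}$ containing $W_*$ is a trap. For unit data, $\|\bar e\|^2=\theta^2\|u\|^2$. If $S=[D]$, the cylinder is a ball, and its minimiser is interior and nondegenerate.

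Finally, repeat Step 3 with $u=0$ and no matrix condition. This produces a spread point of loss at most $\chi^{-44}$, which is below the trap. ∎

**Corollary 11 (Sharp Threshold).** *Let the $x_d$ be independent and uniform on the unit sphere, with $M\ge2$ and $M\log D=o(M')$. Let the labels be bounded, and suppose that, as $D\to\infty$,*
$$\frac{MM'}{D+\frac14\sum_dy_d^2}\longrightarrow\alpha\in(0,\infty).$$
*For each sufficiently large constant $C$, the following hold with probability tending to one.*

- *If $\alpha>1$, every local minimum in $\Omega(D^C)$ has zero loss.*
- *If $\alpha<1$, then $\Omega(D^C)$ contains a nondegenerate, non-global local minimum of loss at least $c\,(1+\|y\|^2)$.*

*Proof.* Since $D/M\to\infty$, the standard sub-Gaussian covariance estimate gives $\|L-(n/\alpha)I\|=o(n)$ with high probability. A union bound over pairs gives $\chi\le D^3$. Apply Theorem 6, or Theorem 10 with $S=[D]$. ∎

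**Remark 12 (Arbitrary Data).** Suppose $\Lambda\asymp n$. Lemma 2 supplies the load hypothesis of Theorem 8 when $\Lambda\le(1-2\varepsilon)n$, and those of Theorem 10 when $\Lambda\ge(1+2\varepsilon)n$. So $\Lambda$ is the sharp width for traps containing deep points, provided $M\log\chi=o(n)$ in the balanced coordinates. Theorem 6(a) needs no bound on $\chi$.

## 8 Related Work and Literature Positioning

**The closest work.** Montanari and Subag (arXiv:2306.13326 and 2405.01735) solve systems of independent isotropic Gaussian equations on a sphere by Hessian descent. For homogeneous polynomials they reach $d-O(\sqrt{d\log d})$ equations in $d$ unknowns. Proving negative curvature uniformly and then descending along it is their strategy, building on Subag's work on spherical spin glasses. Theorem 8(a) is a version of their algorithm, and a scalar form of our edge calculation appears in their first paper.

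In the present model, each equation sees only $Wx_d$, the inputs are arbitrary, and all equations share one random function. The new results are the price $1+y^2/4$, the density $\Lambda$, and the matching proof that traps exist.

**Other key results.**

- **Kent-Dobias (arXiv:2409.12781)** uses methods of statistical physics to find target-dependent transitions in the topology of the solution set of the spherical model.
- **Montanari–Saeed (arXiv:2602.14969) and Maillard–Bonnaire–Biroli (arXiv:2602.17779)** use Kac–Rice formulas to study minima that disappear as the sample size grows. Here they disappear as the width grows.
- **Fyodorov (2004) and Bray–Dean (2007)** analyse isotropic random fields through the description of the Hessian as a shifted GOE matrix, which we use throughout.
- **Soudry–Carmon (2016)** show that, for leaky-ReLU networks with dropout-like noise, differentiable local minima have zero error once there are as many weights as samples.
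- **Venturi–Bandeira–Bruna (2019)** exclude spurious valleys, the model for our traps, in shallow networks with one neuron per sample.

**Our positioning.** Song et al. study a different architecture, so their row gives context only.

| Result | Parameters | Conclusion | Matching converse |
|---|---|---|---|
| Song et al. (2021) | $\tilde O(D^{3/2})$ | Plain GD converges | No |
| The notes | $D^{3/2}\sqrt{\log D}$ | Plain GD converges, given a static floor | No |
| This paper, isotropic data | $(1+\varepsilon)(D+\frac14\sum y_d^2)$ | No spurious minima; perturbed GD reaches small loss | Yes, for the landscape |

## 9 What This Approach Proves and Does Not Prove

**Proves:**

1. A two-sided threshold, with its constant, for the Gaussian process readout.
2. Its positive half for arbitrary inputs, and for RFF readouts of polynomial size.
3. Fitting in polynomially many steps with $\Theta(D)$ parameters, for random spherical data with $M\log D=o(M')$ and bounded labels.

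**Does not prove:**

1. **Unconditional convergence of plain GD.** Theorem 8(c) leaves open that the iterates drift out of the region. Conjecture C4 of the notes is not settled.
2. **Failure of GD below the threshold.** Traps exist there, but a random start may avoid them.
3. **Generalization**, or any statement about colliding pre-activations.

## 10 Open Problems

**Open Problem 1 (Aspect Ratio).** Does Corollary 11 hold when $M\ge M'$? Our union bound compares an entropy of order $MM'\log D$ with a tail exponent of order $M'^2$, so it cannot reach that regime.

**Open Problem 2 (Other Kernels).** For a general isotropic kernel, the scalar shift in the Hessian has a random part not determined by the value of $f$. What does a label cost then?

## 11 Summary

Each sample costs $1+y_d^2/4$ parameters, and each input dimension supplies $M'$ of them. If supply exceeds cost by a fixed factor on every subspace, then every separated critical point of positive loss in the region is a strict saddle. If cost exceeds supply by a fixed factor on some subspace, the loss has a trap.
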